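# Causal Generalization Is Self-Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing (2019) showed that regression over a small function class is approximately causal when the confounder is a random linear combination, of variance $V$, of $\ell$ hidden sources. I determine how far his bound can be improved for Gaussian sources. The best possible capacity term is unchanged when functions and inputs swap roles. This leads to a bound in terms of the *dual* pseudo-dimension, which can be exponentially smaller than the statistical capacity.

I then prove matching lower bounds against every method that is given the whole observational distribution. For sufficiently wide ReLU networks with $d$ inputs, depth $L$, width $w$ and unrestricted weights, the minimax causal error has order $V\min\{1,dL\log w/\ell\}$. For every linear model it is determined, up to universal constants, by a doubling dimension, which is of order $d\log(p+1)$ for polynomials of degree $p$. Finally, the causal capacity can grow exponentially when two classes are multiplied pointwise.

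## 1 Introduction

Janzing and Schölkopf (2018) observed that a generic high-dimensional confounder distorts linear regression in the same way as a finite sample does. Janzing (2019) developed this into a learning theory in which the number of hidden sources replaces the sample size. We ask which capacity term this theory really needs.

In his model, the source vector $Z\in\mathbb R^\ell$ is centred with covariance $I$. It influences $X\in\mathbb R^d$ through an arbitrary mechanism $P_{X|Z}$. A second mechanism $P_{Y'|X}$ produces a square integrable $Y'$, independent of $Z$ given $X$. We observe $X$ and
$$Y=Y'+\langle Z,c\rangle ,$$
where $c$ is drawn uniformly from the sphere of radius $\sqrt V$ after both mechanisms are fixed. The causal function is $g(x):=\mathbf E[Y'|X=x]$.

We call $Z$ *$K$-sub-Gaussian* if $\mathbf Ee^{\langle t,Z\rangle}\le e^{K^2|t|^2/2}$ for all $t$. *Gaussian sources* means $Z\sim\mathcal N(0,I)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(P_X)$, and $\Sigma_u:=\mathbf E[u(X)Z]$. Members of a class $\mathcal F$ that are not in $L^2(P_X)$ are ignored. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

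**Scenario 1: certifying all functions of a class.** The observational loss is $L_{\rm obs}(f):=\mathbf E(Y-f(X))^2$. The interventional loss $L_{\rm do}(f)$ is obtained by replacing $Z$ in the equation for $Y$ with an independent copy. Expanding the squares gives
$$L_{\rm do}(f)-L_{\rm do}(g)=\|f-g\|^2,\qquad L_{\rm do}(f)-L_{\rm obs}(f)=2\langle\Sigma_{f-g},c\rangle. \tag{1}$$
A causal generalization bound therefore has to control
$$\rho(c):=\sup_{f\in\mathcal F}\frac{|\langle\Sigma_{f-g},c\rangle|}{\|f-g\|}\qquad(0/0:=0).$$
Bessel's inequality gives $\rho(c)\le|c|$. The proof of Janzing's Theorem 3 shows that typically $\rho^2\lesssim V(d_{\rm corr}+1)/\ell$, where the *correlation dimension* $d_{\rm corr}$ is the dimension of the span of $\{\Sigma_f:f\in\mathcal F\}$.

**Scenario 2: inferring the causal function by any method.** An estimator receives $P_{X,Y}$ and returns an arbitrary function $\hat f$. For a fixed and known law of $Z$, define
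$${\rm Risk}(\mathcal F):=\inf_{\hat f}\ \sup\ \mathbf E_c\|\hat f-g\|^2 ,$$
where the supremum runs over all pairs of mechanisms with $g\in\mathcal F$.

For Gaussian sources we prove ${\rm Risk}(\mathcal F)\asymp V\min\{1,\text{capacity}/\ell\}$ with the following capacities. Plain least squares attains these rates, so they are optimal in both scenarios.

| class | worst-case $d_{\rm corr}$ (large $\ell$) | true capacity |
|---|---|---|
| ReLU networks, $w\ge\max\{4d,d^2,L\}$ | $\ell$ | $dL\log w$ |
| polynomials of degree $p$ | $\binom{d+p}{p}-1$ | $d\log(p+1)$ |
| any linear space containing the constants | $\dim\mathcal F-1$ | doubling dimension |

To my knowledge, Janzing's theorem is the best published bound for general non-linear classes in this model. Vankadara et al. (2022) and Rendsburg et al. (2022) give precise results for linear functions. Ćevid et al. (2020) and Wang and Shah (2025) study the opposite regime of few confounders and many treatments. Lyubarskaja and Rothenhäusler (2025) prove minimax rates in a related model of random perturbations, where the distortion does act as a reduced sample size. The table shows that Gaussian sources do not: the number of *samples* that a network needs grows at least linearly with its width (Bartlett et al., 2019).

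Section 2 explains the symmetry behind these results, and Section 3 turns it into a general upper bound. Section 4 gives the lower bounds. Section 5 shows that VC dimensions cannot describe the causal capacity of arbitrary classes. Longer proofs are in the appendix.

## 2 Symmetry between functions and inputs

Let $\mathcal F$ be a finite class on a finite domain, viewed as a matrix with entries $f(x)$. The *dual class* $\mathcal F^*$ is the transposed matrix. For Gaussian sources, the optimal additive term in an expected generalization bound is
$${\rm Gap}_\ell(\mathcal F):=\sup_{\text{mechanisms}}\mathbf E_c\max_{f\in\mathcal F}\big(L_{\rm do}(f)-L_{\rm obs}(f)\big).$$
From now on, $G\sim\mathcal N(0,I)$ is a vector in $\mathbb R^\ell$ independent of $(X,Z)$.

**Theorem 1 (self-duality).** *Define*
$$\kappa_\ell(\mathcal F):=\sup\ \mathbf E\big[F(X)\langle G,Z\rangle\big], \tag{2}$$
*where the supremum is over independent pairs $(G,F)$ and $(Z,X)$ in which $G,Z$ are standard Gaussian, $F$ is a random member of $\mathcal F$ and $X$ is a random input. Then*
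$${\rm Gap}_\ell(\mathcal F)=\frac{2\sqrt V}{\mathbf E|G|}\,\kappa_\ell(\mathcal F)={\rm Gap}_\ell(\mathcal F^*).$$

*Proof.* The term $\langle\Sigma_g,c\rangle$ in (1) has mean zero. Write $c=\sqrt V\,G/|G|$, which is independent of $|G|$. The expected gap then equals $2\sqrt V\,\mathbf E\max_f\langle\Sigma_f,G\rangle/\mathbf E|G|$. For a fixed pair $(Z,X)$, the expectation in (2) is $\mathbf E\langle\Sigma_F,G\rangle$, and it is largest when $F$ is a maximizer. This proves the first equality. The second holds because (2) is symmetric in the two pairs. ∎

Since $\mathbf E|G|\asymp\sqrt\ell$, we call $\kappa_\ell^2$ the *causal capacity*. The learner selects a function in response to the coefficients, and nature selects an input in response to the sources. A large gap requires *both* to have many options.

The expectation in (2) is also the derivative of $\mathbf EF(X)$ when a small correlation between $G$ and $Z$ is switched on. Related quantities appear in distributed correlation estimation (Hadar et al., 2019).

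## 3 A generalization bound in terms of the dual class

Theorem 1 suggests counting nature's options instead of the learner's. We use the real-valued version of the dual VC dimension of Assouad (1983).

**Definition 1 (dual pseudo-dimension).** For a class $\mathcal U$, let $D^*(\mathcal U)$ be the largest $m$ for which there are $u_1,\dots,u_m\in\mathcal U$ and $t_1,\dots,t_m\in\mathbb R$ such that $(\mathbf 1[u_i(x)>t_i])_{i\le m}$ takes all $2^m$ values as $x$ varies.

**Theorem 2 (dual causal generalization bound).** *Let $Z$ be $K$-sub-Gaussian, let both mechanisms be arbitrary, and put $D:=D^*(\{f-g:f\in\mathcal F\})$. Then*
$$\mathbf E_c\,\rho(c)^2\lesssim K^2VD/\ell .$$
*Moreover, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$|L_{\rm do}(f)-L_{\rm obs}(f)|\lesssim\|f-g\|\sqrt{V\,\frac{K^2D+\log(2/\delta)}{\ell}} .$$

The functions need not be bounded or continuous, $g$ need not lie in $\mathcal F$, and no logarithmic factor is lost. The proof applies the following estimate to level sets. It is essential that the exponent exceeds $1/2$.

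**Lemma 1 (events with simple sections).** *Let $Z$ be $K$-sub-Gaussian. Let $S\subset\mathbb R^\ell\times\mathbb R^d$ be measurable, and suppose its sections $S_x:=\{\gamma:(\gamma,x)\in S\}$ form a family of VC dimension at most $D$, where $D\ge1$. Then*
$$\big|\mathbf E[\mathbf 1_S(G,X)\langle G,Z\rangle]\big|\lesssim K\sqrt D\;\mathbf P\big((G,X)\in S\big)^{3/4}.$$

Bounds on $\rho$ transfer to regression. Let $\hat f\in\mathcal F$ minimize $L_{\rm obs}$ up to an error $\eta^2$. By (1), $L_{\rm obs}(f)-L_{\rm obs}(g)$ differs from $\|f-g\|^2$ by at most $2\rho\|f-g\|$. Hence $(\|\hat f-g\|-\rho)^2\le(\|f-g\|+\rho)^2+\eta^2$ for all $f\in\mathcal F$, and so
$$\|\hat f-g\|\le\inf_{f\in\mathcal F}\|f-g\|+2\rho(c)+\eta .$$
Letting $\eta\to0$ gives
$${\rm Risk}(\mathcal F)\le4\sup\mathbf E_c\,\rho(c)^2\le4V, \tag{3}$$
with the supremum over mechanisms with $g\in\mathcal F$.

## 4 Lower bounds from a decoy confounder

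An estimator that knows $P_{X,Y}$ might recover $c$ from higher conditional moments of $Y$. We prevent this by letting the causal mechanism imitate the confounder.

**Lemma 2 (decoy).** *Fix $P_{X|Z}$ and put $\mu(x):=\mathbf E[Z|X=x]$. Suppose that for every $a\in\mathbb R^\ell$ the function $\langle\mu,a\rangle$ agrees $P_X$-almost surely with a member of $\mathcal F$. Then*
$${\rm Risk}(\mathcal F)\ge\frac V{2\ell}\,\mathbf E|\mu(X)|^2 ,$$
*even for estimators that know $P_{X,Z}$.*

*Proof.* Let $a$ be an independent copy of $c$. Given $X$, draw $Z'$ from $P_{Z|X}$ independently of $Z$, and set $Y':=\langle Z',a\rangle$. For each $a$ this is an admissible mechanism, with causal function $g_a=\langle\mu,a\rangle$.

Since $Y=\langle Z',a\rangle+\langle Z,c\rangle$, exchanging $a$ and $c$ leaves $P_{X,Y}$, and hence $\hat f$, unchanged. Therefore
$$2\,\mathbf E\|\hat f-g_a\|^2=\mathbf E\big[\|\hat f-g_a\|^2+\|\hat f-g_c\|^2\big]\ge\tfrac12\mathbf E\|g_a-g_c\|^2=\tfrac V\ell\,\mathbf E|\mu(X)|^2 .$$
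The supremum over $a$ is at least the average. ∎

The lemma shows first that a tail assumption cannot be avoided. Let $\mathcal F$ be a linear space and $N=\min\{\dim\mathcal F,\ell+1\}$. Let $X$ be uniform on $N$ points where $\mathcal F$ interpolates all values. Take $Z_1,\dots,Z_{N-1}$ to be centred orthonormal functions of $X$, and the other sources to be independent noise. Then ${\rm Risk}(\mathcal F)\ge V(N-1)/(2\ell)$. Thus no argument that uses only the covariance of $Z$ can improve the order of Janzing's bound for linear spaces.

### 4.1 Networks and polynomials

Let $\mathcal R_{d,L,w}$ be the class of networks on $\mathbb R^d$ with $L$ hidden layers of at most $w$ ReLU units, an affine output, and arbitrary real weights and biases. Let $\mathcal P_{d,p}$ be the polynomials of degree at most $p$.

**Theorem 3 (minimax causal error of networks and polynomials).** *For Gaussian sources, all $\ell,d,L,p\ge1$ and all $w\ge4d$,*
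$$V\min\Big\{1,\frac{dL\log(w/d)}\ell\Big\}\lesssim{\rm Risk}(\mathcal R_{d,L,w})\lesssim V\min\Big\{1,\frac{dL\log(Lw)}\ell\Big\},$$
$${\rm Risk}(\mathcal P_{d,p})\asymp V\min\Big\{1,\frac{d\log(p+1)}\ell\Big\}.$$
*The lower bound for networks holds already with $X$ uniform on $[-1,1]^d$.*

If also $w\ge\max\{d^2,L\}$, both network bounds have order $V\min\{1,dL\log w/\ell\}$.

### 4.2 Arbitrary linear models

For a linear space of functions, the optimal replacement for the correlation dimension can be identified in full generality.

**Definition 2 (doubling dimension).** Let $\mathcal F$ be a finite-dimensional linear space. A *feature map* is a tuple $v=(f_1,\dots,f_m)$ of members of $\mathcal F$, of any length. Let $N$ be the largest number of inputs that satisfy
$$1\le|v(x_i)-v(x_j)|\le4\qquad(i\ne j)$$
for some feature map $v$. Set $d_{\rm dbl}(\mathcal F):=\log N$.

Up to constants, this is the largest metric doubling dimension of a set $v(\mathbb R^d)$. Interpolation and a volume argument give $\log\dim\mathcal F\le d_{\rm dbl}(\mathcal F)\lesssim\dim\mathcal F$.

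**Theorem 4 (characterization for linear models).** *Let $\mathcal F$ be a linear space that contains the constants, with $2\le\dim\mathcal F<\infty$. For Gaussian sources and every $\ell$,*
$${\rm Risk}(\mathcal F)\asymp V\min\{1,d_{\rm dbl}(\mathcal F)/\ell\}.$$

What matters is thus the intrinsic dimension of the set of feature vectors, rather than the dimension of its span. The upper bounds in Theorems 3 and 4 also hold for $K$-sub-Gaussian sources, with an extra factor $K^2$.

## 5 Comparison with VC theory

The dual dimension is sharp for wide networks and for polynomials. For general classes it can be exponentially too large, even when combined with the ordinary VC dimension.

**Theorem 5 (range of the causal capacity).**

*(a) If a finite $\{\pm1\}$-valued class $\mathcal F$ has VC dimension $D\ge2$ and $\mathcal F^*$ has VC dimension $D^*$, then*
$$\min\{\ell,\log D\}\lesssim\kappa_\ell(\mathcal F)^2\lesssim\min\{\ell,D,D^*\}.$$

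*(b) For all large $n$ there are $\{\pm1\}$-valued classes $\mathcal F_1,\mathcal F_2$ on $2^n$ points such that*
$$\kappa_\ell(\mathcal F_1)^2,\ \kappa_\ell(\mathcal F_2)^2\lesssim\log n\quad\text{for all }\ell,$$
*while the class of pointwise products has $\kappa_\ell(\mathcal F_1\mathcal F_2)^2\gtrsim n$ for $\ell\ge n$. All three classes have VC dimension and dual VC dimension of order $n$.*

Both ends of (a) are therefore attained. Moreover, no capacity that grows at most polynomially under pointwise products can approximate the causal capacity within a polynomial.

## 6 How much of the analogy with overfitting remains?

If the sources are only known to be uncorrelated, $\ell$ sources can be as harmful as a sample of size $\ell$. For sub-Gaussian sources the analogy is far too pessimistic. A network with one hidden layer must have width $e^{\Omega(\ell/d)}$ before it can absorb a constant fraction of the confounder. Restricting width or degree therefore lowers the worst-case confounding error only logarithmically, whereas restricting depth or the number of inputs lowers it about linearly.

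These statements concern the population limit and a generic $c$. The minimax lower bounds use noise in $Y'$ whose law depends on $X$, as Janzing's model permits. The resulting lower bounds on $\rho$ do not depend on that noise. For narrow or extremely deep networks, the gap between $\log(w/d)$ and $\log(Lw)$ remains open.

## 7 Appendix

### 7.1 Known results

We use the following facts. For (F1), (F3) and (F4) see Vershynin (2018, Theorems 8.1.6, 5.1.4, 5.3.1 and 4.4.5). Here $C$ is a universal constant.

**(F1)** *Dudley's bound.* Let $T\subset\mathbb R^\ell$ lie in the ball of radius $r$ around $0$. Suppose that for all $\varepsilon\in(0,1]$ it is covered by $(A/\varepsilon)^D$ balls of radius $\varepsilon r$, where $A\ge2$ and $D\ge1$. If $Z$ is $K$-sub-Gaussian, then $W:=\sup_{t\in T}|\langle Z,t\rangle|$ satisfies $(\mathbf EW^4)^{1/4}\lesssim Kr\sqrt{D\log A}$.

**(F2)** *Haussler (1995).* For any probability measure $\mathbf P$ and $\delta\in(0,1]$, a family of sets of VC dimension at most $D$, with $D\ge1$, has a $\delta$-net of size at most $(30/\delta)^D$ for the distance $\mathbf P(S\triangle S')$.

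**(F3)** A $1$-Lipschitz function of $c$ exceeds its mean by more than $C\sqrt{V\log(2/\delta)/\ell}$ with probability at most $\delta$. Also (Johnson–Lindenstrauss), if $\ell\ge C\log N$, any $N$ Euclidean points admit a linear map to $\mathbb R^\ell$ that multiplies their distances by factors in $[1,2]$.

**(F4)** An $s\times s$ matrix of independent fair signs has operator norm above $C(\sqrt s+t)$ with probability at most $2e^{-t^2}$.

**(F5)** *Van Handel (2025, Corollary 1.2).* There is a universal $C_0$ such that every centred $1$-sub-Gaussian vector $\xi\in\mathbb R^\ell$ can be coupled with $Z\sim\mathcal N(0,I)$ so that $\xi=C_0\mathbf E[Z|\xi]$.

**(F6)** Affine functions $h_1,\dots,h_M$ on $\mathbb R^n$ produce at most $(M+1)^n$ patterns $(\mathbf 1[h_i>0])_i$. If $M\ge n$, then $M$ polynomials of degree at most $p$ on $\mathbb R^n$ produce at most $(4epM/n)^n$ sign patterns without zeros (Warren, 1968).

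### 7.2 Proof of Lemma 1

Put $v(x):=\mathbf E[G\mathbf 1_{S_x}(G)]$, $q(x):=\mathbf P(G\in S_x)$ and $\bar q:=\mathbf Eq(X)=\mathbf P((G,X)\in S)$. By independence, we have to bound $|\mathbf E\langle Z,v(X)\rangle|$.

For a unit vector $e$ we have $\mathbf E\langle G,e\rangle^8=105<2^8$. Hölder's inequality therefore gives
$$|v(x)|\le2q(x)^{7/8},\qquad|v(x)-v(x')|\le2\,\mathbf P(G\in S_x\triangle S_{x'})^{7/8}.$$
This is a crude form of the level-one inequality (Talagrand, 1996).

For $j\ge0$, the set $T_j:=\{v(x):q(x)\le2^{-j}\}$ lies in the ball of radius $r_j:=2\cdot2^{-7j/8}$. By (F2) with $\delta=\varepsilon^{8/7}2^{-j}$, it is covered by $(30\cdot2^j/\varepsilon)^{2D}$ balls of radius $\varepsilon r_j$. By (F1), $W_j:=\sup_{t\in T_j}|\langle Z,t\rangle|$ satisfies
$$(\mathbf EW_j^4)^{1/4}\lesssim K2^{-7j/8}\sqrt{D(j+1)}.$$

The event $E_j:=\{2^{-j-1}<q(X)\le2^{-j}\}$ has probability at most $2^{j+1}\bar q$, and $v(X)=0$ outside $\bigcup_jE_j$. Using Hölder's inequality again,
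$$|\mathbf E\langle Z,v(X)\rangle|\le\sum_{j\ge0}\mathbf P(E_j)^{3/4}(\mathbf EW_j^4)^{1/4}\lesssim K\sqrt D\,\bar q^{3/4}\sum_{j\ge0}2^{-j/8}\sqrt{j+1}.$$
The series converges. ∎

### 7.3 Proof of Theorem 2

If $D=0$, every $f-g$ is constant and $\rho=0$. Let $1\le D<\infty$. The vectors $\Sigma_u/\|u\|$ with $u=f-g$ have a countable dense subset. By monotone convergence we may therefore assume that there are finitely many $u$, all with $\|u\|>0$.

By homogeneity, $\mathbf E\rho(c)^2=V\tau^2/\ell$, where $\tau^2:=\mathbf E\rho(G)^2\le\ell$. For $\gamma\in\mathbb R^\ell$, let $u_\gamma$ be the first function attaining $\rho(\gamma)$, and define
$$h(\gamma,x):=\frac{\langle\Sigma_{u_\gamma},\gamma\rangle}{\|u_\gamma\|^2}\,u_\gamma(x).$$
Conditioning on $G$ shows that
$$\mathbf E\,h(G,X)^2=\mathbf E\big[h(G,X)\langle G,Z\rangle\big]=\tau^2. \tag{4}$$

Fix $t>0$. We claim that the sections of $\{h>t\}$ have VC dimension at most $D$. Suppose they shatter $\gamma_1,\dots,\gamma_m$, and fix $2^m$ inputs that witness this. Write $h(\gamma_i,\cdot)=\lambda_iu_i$, where necessarily $\lambda_i\ne0$.

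- If $\lambda_i>0$, the condition $h(\gamma_i,x)>t$ reads $u_i(x)>t/\lambda_i$.
- If $\lambda_i<0$, then on the finitely many witnesses it is the negation of $u_i(x)>t_i$, for some $t_i$ slightly below $t/\lambda_i$.

Thus $u_1,\dots,u_m$ satisfy Definition 1, and $m\le D$. The same argument applies to $\{-h>t\}$.

Insert $h=\int_0^\infty(\mathbf 1[h>t]-\mathbf 1[-h>t])\,dt$ into the second expectation in (4). Fubini's theorem applies because $\mathbf E|h\langle G,Z\rangle|\le\tau\sqrt\ell$. Lemma 1 and Chebyshev's inequality yield
$$\tau^2\lesssim K\sqrt D\int_0^\infty\min\{1,\tau^2/t^2\}^{3/4}\,dt=3K\sqrt D\,\tau .$$
Hence $\tau^2\lesssim K^2D$, which is the first claim.

Finally, $\rho$ is a seminorm bounded by $|\cdot|$, so it is $1$-Lipschitz. The second claim follows from (F3) and (1). ∎

### 7.4 Proof of Theorem 3

**Upper bounds.** By Theorem 2 and (3), it suffices to bound $D^*(\{f-g\})$. Suppose that $f_1-g,\dots,f_m-g$ satisfy Definition 1. Then the functions $f_i(x)-y-t_i$ produce all $2^m$ patterns as $(x,y)$ ranges over $\mathbb R^{d+1}$. This holds whatever $g$ is.

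For networks we count layer by layer as in Bartlett et al. (2019), but in the space of inputs instead of weights. Run the $m$ networks in parallel. Once the activation patterns of the earlier layers are fixed, the at most $mw$ pre-activations of the next layer are affine in $x$. So (F6) gives
$$2^m\le(mw+1)^{dL}(m+1)^{d+1}\le(2mw)^{3dL}.$$
With $a:=3dL$, this implies
$$m\le a\log_2\frac m{4a}+a\log_2(8aw)\le\frac m4+a\log_2(8aw).$$
Thus $m\le4dL\log_2(24dLw)\lesssim dL\log(Lw)$, since $4d\le w$.

For polynomials, raise the $t_i$ slightly so that no function vanishes at a witness. If $z:=m/(d+1)\ge1$, then (F6) gives $2^z\le4epz$. Hence $m\lesssim d\log(p+1)$.

**A mechanism for the lower bounds.** We use a classical Riesz product. Choose functions $\varphi$ and $Q$ as follows:

- for networks, $\varphi(\theta)=1-4\,{\rm dist}(\theta,\mathbb Z)$ and $Q(x)=2|x|-1$;
- for polynomials, $\varphi(\theta)=\cos2\pi\theta$ and $Q(x)=2x^2-1$.

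In both cases $\varphi$ is $1$-periodic with values in $[-1,1]$, and
$$\varphi(\theta+\tfrac12)=-\varphi(\theta),\qquad\varphi(2\theta)=Q(\varphi(\theta)),\qquad\textstyle\int_0^1\varphi^2\ge\frac13.$$
Let $X_i:=\varphi(\Theta_i)$ with independent uniform $\Theta_1,\dots,\Theta_d\in\mathbb R/\mathbb Z$. In the network case, $X$ is uniform on $[-1,1]^d$.

Write $Q^j$ for the $j$th iterate of $Q$. For $J$ chosen below, put $k:=\min\{\ell,d(J+1)\}$. Let $t_1,\dots,t_k$ be distinct functions among $x\mapsto Q^j(x_i)$, with $i\le d$ and $0\le j\le J$.

Every nonempty product of distinct $t_a(X)$ has mean zero. To see this, take a coordinate $i$ that occurs in the product and the least $j$ occurring with it. Shifting $\Theta_i$ by $2^{-j-1}$ flips the sign of the factor $\varphi(2^j\Theta_i)$ and fixes all other factors.

Given $X$, draw independent signs $\sigma_1,\dots,\sigma_k$ with means $t_a(X)$. All their nonempty products have mean zero, so $\sigma$ is uniform on $\{\pm1\}^k$. Take an independent $\xi\sim\mathcal N(0,I)$, and set $Z_a:=\sigma_a|\xi_a|$ for $a\le k$ and $Z_a:=\xi_a$ for $a>k$. Then $Z$ is standard Gaussian, and the joint law defines a mechanism $P_{X|Z}$ with
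$$\mu=\sqrt{2/\pi}\,(t_1,\dots,t_k,0,\dots,0).$$
If the class contains all linear combinations of the $t_a$ on $[-1,1]^d$, Lemma 2 gives ${\rm Risk}\ge Vk/(3\pi\ell)$.

**Choice of $J$.** For polynomials, $Q^j$ has degree $2^j$. We take $J=\lfloor\log_2p\rfloor$, so that $J+1\ge\log_2(p+1)$.

For networks we use the sawtooth construction (Montúfar et al., 2014; Telgarsky, 2016). Put $r:=\lfloor\log_2(w/2d)\rfloor\ge\frac13\log_2(w/d)$. On $[-1,1]$, each of $Q^0,\dots,Q^r$ is an affine combination of the $2^r$ units
$$y\mapsto\max\{0,\ y+1-b\,2^{1-r}\},\qquad b=0,\dots,2^r-1 .$$
Let layer $l$ apply these units to $Q^{(l-1)r}(x_i)$ for each $i$. These arguments are affine functions of the preceding layer. One further unit per layer carries the partial sum computed so far, with a bias large enough to keep it active on the cube.

The width is $d2^r+1\le w$, and the output can be any linear combination of the $Q^j(x_i)$ with $j\le Lr$. We take $J=Lr$. ∎

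### 7.5 Proof of Theorem 4

Let $N\ge2$ be as in Definition 2.

**Upper bound.** Let $g\in\mathcal F$. Choose $v_j\in\mathcal F$ so that $v_j(X)$ is the orthogonal projection of $Z_j$ onto the square integrable members of $\{f(X):f\in\mathcal F\}$. Then $\rho(c)=\|\langle v,c\rangle\|$. Hence $\mathbf E\rho(c)^2=V\tau^2/\ell$, where
$$\tau^2:=\mathbf E|v(X)|^2=\mathbf E\langle Z,v(X)\rangle .$$

A subset of $v(\mathbb R^d)$ of diameter at most $2r$ contains at most $N$ points with mutual distances at least $r/2$, because $2v/r$ is a feature map. It is therefore covered by $N$ balls of radius $r/2$. By iteration, it is covered by $(2/\varepsilon)^{\log_2N}$ balls of radius $\varepsilon r$.

Assume $\tau>0$. Let $E_0:=\{|v(X)|\le\tau\}$ and $E_j:=\{2^{j-1}\tau<|v(X)|\le2^j\tau\}$ for $j\ge1$. Then $\mathbf P(E_j)\le4^{1-j}$. Apply (F1) to the part of $v(\mathbb R^d)$ in the ball of radius $2^j\tau$. With Hölder's inequality,
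$$\tau^2\lesssim\sum_{j\ge0}4^{3(1-j)/4}\,K\,2^j\tau\sqrt{\log N}\lesssim K\tau\sqrt{\log N}.$$
So $\tau^2\lesssim K^2d_{\rm dbl}$, and (3) gives the upper bound.

**Lower bound.** Start from the configuration in Definition 2. Discard points if necessary, and apply the Johnson–Lindenstrauss map from (F3); two points embed for any $\ell$. We obtain $M\ge2$ inputs with $\log M\gtrsim\min\{\ell,\log N\}$, and a feature map $v$ into $\mathbb R^\ell$ whose values $v_i:=v(x_i)$ have mutual distances in $[1,8]$. Since $\mathcal F$ contains the constants, we may assume $v_1=0$.

The uniform distribution on these points need not be sufficiently sub-Gaussian, so we tilt it using a mean-field variational problem. Put
$$\beta:=\frac{\log M}{128},\qquad\Lambda(\theta):=\log\sum_ie^{\langle\theta,v_i\rangle}.$$
Let $\theta$ maximize $\Lambda(\theta)-|\theta|^2/(2\beta)$. A maximizer exists because $\Lambda$ grows at most linearly. Let $X=x_i$ with probability $e^{\langle\theta,v_i\rangle-\Lambda(\theta)}$.

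Stationarity gives $\bar v:=\mathbf Ev(X)=\theta/\beta$. Global maximality gives, for all $t$,
$$\log\mathbf Ee^{\langle t,v(X)-\bar v\rangle}=\Lambda(\theta+t)-\Lambda(\theta)-\langle t,\bar v\rangle\le\frac{|t|^2}{2\beta}.$$
Thus $\sqrt\beta\,(v(X)-\bar v)$ is $1$-sub-Gaussian. This vector determines $X$, so (F5) provides a coupling of $X$ with Gaussian sources for which
$$\mu=\sqrt\beta\,(v-\bar v)/C_0 .$$
Every function $\langle\mu,a\rangle$ lies in $\mathcal F$.

It remains to check that the tilt has not destroyed the variance. We have $|\theta|=\beta|\bar v|\le8\beta$, so each $x_i$ has probability at most $e^{64\beta}/M=M^{-1/2}$. For an independent copy $X'$,
$$\mathbf E|v(X)-\bar v|^2=\tfrac12\mathbf E|v(X)-v(X')|^2\ge\tfrac12(1-2^{-1/2})\ge\tfrac17 .$$
Lemma 2 now gives ${\rm Risk}(\mathcal F)\ge V\beta/(14C_0^2\ell)$. ∎

### 7.6 Proof of Theorem 5

**Part (a).** Clearly $\kappa_\ell\le\mathbf E|\langle G,Z\rangle|\le\sqrt\ell$. In (2) we may take $F$ to be a function of $G$. Since $\mathbf E\langle G,Z\rangle=0$, Lemma 1 applied to the event $\{F(X)=1\}$ gives $\kappa_\ell^2\lesssim D^*$. Theorem 1 then gives $\kappa_\ell^2\lesssim D$.

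For the lower bound, define the matrix $H_k(\sigma,\sigma'):={\rm sign}\langle\sigma,\sigma'\rangle$ on $\{\pm1\}^k\times\{\pm1\}^k$, with ${\rm sign}\,0:=1$. For $k\le\ell$, let $\sigma$ and $\sigma'$ be the signs of the first $k$ coordinates of $G$ and $Z$. Then $\mathbf E[\langle G,Z\rangle|\sigma,\sigma']=\frac2\pi\langle\sigma,\sigma'\rangle$. By Khintchine's inequality,
$$\kappa_\ell(H_k)\ge\tfrac2\pi\mathbf E|\langle\sigma,\sigma'\rangle|\gtrsim\sqrt k. \tag{5}$$
A class that shatters $2^k$ points contains $H_k$ as a submatrix. Take $k=\min\{\ell,\lfloor\log_2D\rfloor\}$.

**Part (b).** Let $A$ be a uniformly random sign matrix of size $2^n\times2^n$, and let $B$ be its entrywise product with $H_n$. Then $B$ is also uniformly random. Put $s:=n^3$. With probability tending to one, both matrices have the following two properties.

1. Their VC dimensions and dual VC dimensions are at least $\lfloor n/2\rfloor$. Indeed, a fixed set of $\lfloor n/2\rfloor$ columns, or rows, fails to be shattered with probability at most $2^{n/2}\exp(-2^{n/2})$.
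2. Every submatrix with at most $s$ rows and at most $s$ columns has operator norm $\lesssim\sqrt{ns}$. This follows from (F4) with $t=2\sqrt{ns}$ and a union bound over the at most $2^{2ns}$ submatrices of size $s\times s$.

Fix such matrices, and let $\mathcal F_1,\mathcal F_2$ be their sets of rows. The product class contains $H_n$, so (5) gives its lower bound. By part (a), both of its VC dimensions are $\gtrsim n$. By counting, all dimensions in the statement are at most $2n$.

It remains to bound $\kappa_\ell(A)$; the argument for $B$ is identical. Let $I$ be a random row coupled with $G$, and $J$ a random column coupled with $Z$, with probabilities $p_i$ and $q_j$. Call an index *heavy* if its probability exceeds $1/s$, and *light* otherwise. There are at most $s$ heavy rows and $s$ heavy columns. We split $\mathbf E[A_{IJ}\langle G,Z\rangle]$ into three parts.

*Heavy rows.* The vectors $z_i:=\mathbf E[A_{iJ}Z]$ have length at most $1$ by Bessel's inequality. This part is therefore at most
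$$\mathbf E\max_{i\text{ heavy}}|\langle G,z_i\rangle|\le\sqrt{2\log(2s)}.$$

*Light rows and heavy columns.* The same bound holds, using the vectors $\mathbf E[\mathbf 1[I\text{ light}]A_{Ij}G]$.

*Light rows and light columns.* For indices of positive probability, put $a_i:=\mathbf E[G|I=i]$ and $b_j:=\mathbf E[Z|J=j]$. Jensen's inequality gives $p_ie^{|a_i|^2}\le\mathbf Ee^{\langle a_i,G\rangle}=e^{|a_i|^2/2}$. Hence
$$\sum_ip_i|a_i|^2\le2\sum_ip_i\log(1/p_i)\le2n,$$
and likewise for the $b_j$. Let $P$ and $Q$ be the diagonal matrices of the $p_i$ and $q_j$, with the heavy entries replaced by $0$. Then
$$\sum_{i,j\text{ light}}p_iq_jA_{ij}\langle a_i,b_j\rangle\le2n\,\|P^{1/2}AQ^{1/2}\|_{\rm op}.$$

The square of this norm equals both $\|Q^{1/2}A^TPAQ^{1/2}\|_{\rm op}$ and $\|P^{1/2}AQA^TP^{1/2}\|_{\rm op}$, so it is convex in each of $P$ and $Q$. Both diagonals lie in the polytope $\{y:0\le y_i\le1/s,\ \sum_iy_i\le1\}$. Its vertices are $1/s$ times the indicators of sets of size at most $s$. By property 2, the norm is therefore $\lesssim\sqrt{ns}/s=1/n$, and the third part is bounded by a constant.

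Altogether, $\kappa_\ell(A)\lesssim\sqrt{\log n}$ for every $\ell$. ∎
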